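# Constant-Time Optimal Dynamic Oracles for Span-Based Parsing with Heads

Claude

*Autonomous unpublished manuscript*

## Abstract

Cross and Huang (2016) proved that their span-based constituency parser has an optimal dynamic oracle running in amortized O(1) time. Their parser predicts no lexical heads. When reductions choose heads, gold parts that are reachable one at a time need not be reachable together, and even for dependencies alone the best known oracle takes O(n) time per step. We give an optimal oracle for the span-based system with heads, for any nonnegative weighting of brackets and dependencies. It returns the exact cost of every action in worst-case O(1) time, after preprocessing that is linear for the standard metrics. Ignoring dependencies gives the theorem of Cross and Huang with a worst-case bound. Ignoring brackets gives a constant-time oracle for arc-standard parsing with projective gold trees, improving the linear bound of Nederhof (2019).

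## 1 Introduction

A dynamic oracle identifies the best actions in any parser configuration, including one reached by mistakes. It is called at every training step, so both its exactness and its speed matter.

For their structure-label system, Cross and Huang (2016) obtained an F₁-optimal oracle in amortized constant time. The proof depends on the fact that all reachable gold brackets can be built together. This fails for arc-standard dependency parsing, although its stack operations differ only in that a reduction has a direction. Goldberg et al. (2014) gave a cubic-time oracle for that system, and Nederhof (2019) reduced the time to linear for projective gold trees. To our knowledge, this remains the best bound.

We show that constant time is possible with directed reductions, even when brackets and dependencies are scored together and compete. Our contributions are:

- An exact recurrence, with four values per gold node, for the best score reachable in the span-based system with heads (Sections 3.2 and 3.3).
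- An implementation that maintains this score in **worst-case O(1)** time per action. Any earlier configuration may be extended, so the bound also holds for lookahead and beam search (Section 3.4).
- As consequences, constant-time oracles for F₁ and attachment score in either order of priority, and for arc-standard parsing. For the latter, the total oracle time for a parse falls from O(n²) to the optimal O(n).

## 2 Parsing System

Words are numbered 1,…,n. Boundary p lies just after word p, and span (p,q) consists of words p+1,…,q. A configuration is ⟨z, σ, t⟩, where z counts steps and t holds the brackets and arcs built so far. The stack σ consists of *items* (i,h,j), each a span (i,j) with a head word h. The words after the top item form the *queue*.

| Action | Step | Effect |
|---|---|---|
| sh | even | push (j, j+1, j+1), where j+1 is the next word |
| comb-L | even | replace (i,x,k), (k,y,j) by (i,x,j) and add arc x→y |
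| comb-R | even | replace (i,x,k), (k,y,j) by (i,y,j) and add arc y→x |
| label-X | odd | add the bracket or unary chain X on the top span |
| nolabel | odd | add nothing |

A parse ends when the span (0,n) receives a label, which is mandatory. Forgetting heads gives the system of Cross and Huang (2016), and forgetting labels gives arc-standard. The combination is the system ML-GAP-LEX of Coavoux et al. (2019) without its gap action. Like Cross and Huang, we assume that each gold chain is available as a label action, and we treat a chain as an object of constant size.

The gold tree is a constituency tree of arbitrary arity in which each constituent has a head child. This determines projective gold arcs. Each gold bracket and gold arc has a nonnegative *reward*, and each wrong bracket has a nonnegative penalty. We write score(t) for rewards minus penalties. A finished parse receives a further reward γ ≥ 0 if its head is the gold root. If comb actions carry relation labels, an arc with a wrong relation earns nothing, and the analysis below is unchanged.

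**Running example.** Take [S [NP Old dogs] [VP often bark]], with arcs dogs→Old, bark→dogs and bark→often, unit rewards, and γ = 0. Suppose three words have been shifted and nothing else built. Each of VP, S and the three arcs is still reachable. To obtain dogs→Old, however, *dogs* must first take the item containing *often* as a dependent. If that item contains *bark*, we lose bark→dogs. If it does not, we lose VP and bark→often. So at most four of the five parts can be built.

## 3 Dynamic Oracle

We first express the best reachable score as a product of small matrices along one path of the gold tree. We then show how to maintain that product without walking the path.

### 3.1 Preliminaries and Notations

**Definition 1 (oracle).** Let V(c) be the best final score, including γ, reachable from c. A legal action τ has *cost* V(c) − V(τ(c)), and oracle(c) is the set of actions of cost zero.

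**Definition 2 (binary gold tree).** Collapse the unary chains of the gold tree and binarize each constituent from its head outward. A node ν of the resulting tree has a span (l(ν), r(ν)) and a head h(ν). Let β(ν) be the total reward of the gold brackets on this span, which is 0 for auxiliary nodes. For internal ν, let α(ν) be the reward of the arc between the heads of its children. We identify a node with its set of words, and a leaf with its word.

The binarization is only an indexing device and does not constrain the parser. Two properties follow by induction on the tree. Only h(ν) has gold arcs leaving ν. No gold arc inside ν passes over h(ν) or has h(ν) as its dependent.

Fix a configuration with top item (i,h,j). A word is *live* if it heads a stack item or is in the queue, and *dead* otherwise. A boundary is *closed* if it is strictly inside a stack item, and *open* otherwise.

**Definition 3 (schedule).** Start with a set J of words, each forming a *block* that it heads. A *merge* joins two adjacent blocks and makes one head a dependent of the other. We say that the dependent is *deposed*. The *trunk* is the block containing the last word of J that is at most j, if there is one.

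A *schedule* is a sequence of merges in which the words left of the trunk stay singletons until the trunk absorbs them. It is *complete* if it ends with one block. It *earns*

- the reward of each gold arc it makes between live words, and
- β(μ) for each block, singletons included, that equals a node μ with l(μ) open and r(μ) ≥ j.

For an interval I, the *I-part* of the earnings comes from the arcs and brackets inside I.

**Definition 4 (sweep).** For q ≤ j, a complete schedule on (p,q) absorbs words one at a time from right to left. We call it a *sweep*. Let g(p,q) be the largest arc earnings of a sweep, with g(p,p) = 0.

**Definition 5 (four values).** For a node ν containing word j, we take the largest earnings over four classes of schedules on ν.

- N(ν), *no condition*: all complete schedules.
- E(ν), *early*: complete schedules in which h(ν) at some time heads the rightmost block. Brackets formed by that block are not counted from the merge that deposes h(ν) onward.
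- H(ν), *head*: complete schedules with final head h(ν).
- D(ν), *delayed*: schedules ending with exactly two blocks, the trunk and a block to its right headed by h(ν).

An empty class has value −∞. If h(ν) is dead, we set E = H = D = −∞.

The vector (N,E,H,D) is always *ordered*, meaning N ≥ E ≥ H ≥ D.

### 3.2 Structural and Label Oracles

The oracle starts at leaf j with the vector

$$
v_j=\begin{cases}(b,b,b,-\infty)&\text{if } j \text{ is live},\\ (0,-\infty,-\infty,-\infty)&\text{otherwise},\end{cases}
$$

where b = β(j) if i = j−1, and b = 0 otherwise. It then moves to the root, applying one map per edge.

Let ν have children L = (p,q) and R, with heads x and y. Put α = α(ν). Put β = β(ν) if p is open, and β = 0 otherwise. Unprimed values belong to the child we come from, and primed values to ν.

**Coming from L.** Let W be the total reward of all gold arcs and brackets inside R.

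*Type 1*, h(ν) = x:

$$
H'=W+\beta+H+\alpha,\qquad D'=W+D+\alpha .
$$

*Type 2*, h(ν) = y:

$$
H'=W+\beta+\max(N,H+\alpha),\qquad D'=W+\max(N,D+\alpha).
$$

In both types,

$$
N'=W+\beta+\max(N,E+\alpha),\qquad E'=\max(H',\,W+E+\alpha).
$$

**Coming from R.** Put

$$
s=g(p,q),\qquad d=g(p,x-1),\qquad f=g(p,x),\qquad \rho=g(x-1,q).
$$

Let a be the total reward of the gold arcs from x to live words of L on its left. If x is dead, set a = α = 0. Note that a ≤ f.

*Type 3*, h(ν) = x. With M = max(N+ρ, H+α, D+α+ρ),

$$
N'=\beta+M+f,\qquad H'=\beta+M+a,\qquad E'=\max(H',M+f),\qquad D'=-\infty,
$$

except that E′ = H′ = −∞ if x is dead.

*Type 4*, h(ν) = y. With Z = max(H+α+d, D+α+s),

$$
\begin{aligned}
N'&=\beta+\max(N+s,\,Z), & H'&=\beta+\max(H+\alpha,\ D+s,\ D+\alpha+\rho+a),\\
E'&=\max(H',\,E+s,\,Z), & D'&=D+s .
\end{aligned}
$$

Let best(c) = max(N, H+γ), computed from the vector at the root. Let β(i,j) be the total gold reward on the top span. Define

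$$
\mathrm{val}(c)=\mathrm{score}(t)+\mathrm{best}(c)-\begin{cases}0&z\text{ odd},\\ \beta(i,j)&z\text{ even}.\end{cases}
$$

For the initial configuration, val is the score of the gold parse. For both structural and label steps, the oracle is

$$
\mathrm{dyna}(c)=\{\tau \mid \mathrm{val}(\tau(c))=\mathrm{val}(c)\}.
$$

In the running example, *often* has vector (0,0,0,−∞). A type 2 edge gives (2,2,2,0) at VP, and a type 4 edge gives N = 4 at S.

### 3.3 Correctness

We show that schedules describe the parser's possible futures, and then that the maps compute the four values.

**Lemma 1 (projection).** *Given a sequence of merges, a subset J of its words and a word x ∈ J, there is a sequence of merges on J, the projection on J favoring x, with these properties:*

1. *At all times its blocks are the nonempty intersections of the original blocks with J.*
2. *It makes every original arc with both ends in J.*
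3. *The word x heads its block at least until the original block of x acquires a head in J∖{x}.*

*The projection of a schedule is a schedule.*

*Proof.* Keep the merges in which both blocks meet J. If the new head is in J, keep it. Otherwise choose x if it is one of the two projected heads, and either head if it is not. By induction, an original head in J also heads its projected block, which gives properties 1–3. Finally, the original trunk absorbs words from right to left, so a word left of the projected trunk stays a singleton until it joins that trunk. ∎

**Lemma 2.** *At an odd step, V(c) − score(t) is the largest earnings of a complete schedule on the sentence, counting γ if its final head is the gold root and is live.*

*Proof.* Labels do not restrict later actions. So we need only consider completions of c that give each span exactly its gold brackets.

Given such a completion, first let the trunk absorb the top item, ending with head h. Then imitate each comb by a merge. If the left operand is a lower stack item of c, the right operand is the trunk. In that case absorb the item one word at a time, keeping the trunk's head at dead words and copying the direction of the comb at the live word. This schedule earns every future reward of the completion.

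Conversely, project a schedule on the live words, and let each stack head stand for its item. This gives a headed binary tree over stack items and queue words. Each lower stack item is a left child whose sibling contains the top item. The postorder traversal therefore begins with the stack of c, and its remainder is a completion of c. It makes all earned arcs and preserves a live final head. A block earning a bracket has an open left end and a right end at least j, so it is a union of items and queue words. It is either the top item or is built later, and the completion labels it in both cases. ∎

**Lemma 3 (splitting sweeps).** *Let P(q) = g(0,q). For a node L = (p,q) with q ≤ j and head x,*

$$
g(p,u)=P(u)-P(p)\quad(p\le u<x),\qquad \rho=P(q)-P(x),\qquad s=f+\rho .
$$

*Some optimal sweep of (x−1,q) ends with head x. If x has no gold arc to or from a word left of L, then s = P(q) − P(p).*

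*Proof.* If no gold arc joins two adjacent intervals, g is additive on them. Projection gives the upper bound, and sweeping the right interval and then the left gives the lower bound. This proves the first and last identities.

If the last merge of a sweep of (x−1,q) deposes x, it earns nothing and can be reversed. So an optimal sweep can end with head x, and can then be continued by any sweep of (p,x) or (0,x). No gold arc inside (0,q) passes over x, so projection gives the matching upper bounds. ∎

**Lemma 4.** *The maps of Section 3.2 compute the values of Definition 5.*

*Proof.* The leaf case is immediate. At an internal node ν, call the gold arc between x and y *central*. The earnings of a schedule consist of the L-part, the R-part, α if the central arc is earned, and β if the schedule is complete.

If h(ν) is dead, the formulas give E′ = H′ = D′ = −∞ as required, so we assume it is live when treating these values. A schedule counted by E′ either has final head h(ν), and earns at most H′, or does not count β.

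***Types 1 and 2, lower bounds.*** Here R is in the queue, so we can build it first as in the gold tree, earning W. For the terms in N, H or D, run the corresponding schedule on L and merge R with its rightmost block in the gold direction. For the term W+N of D′, omit that merge.

For the terms in E, insert that merge at the last time x heads the rightmost block of L. The next merge of this block, if any, deposed x without reward, and now deposes h(ν) instead. Everything counted by E is kept, and h(ν) heads the rightmost block of ν just after the insertion.

***Types 1 and 2, upper bounds.*** The R-part is at most W. Project on L favoring x. This shows that the L-part is at most N.

Suppose that the central arc is earned, or that x at some time heads the rightmost block of ν. At that time x heads the rightmost projected block. The corresponding original block contains y, so it earns no further bracket of L. Hence the L-part is at most E.

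This proves the bound on N′. It also proves the bound on E′, since in the only remaining case (type 2, central arc not earned) we have W+N ≤ H′.

For H′ and D′, the word h(ν) is never deposed. In type 1, and in type 2 when the central arc is earned, x is therefore never deposed in the projection and ends in the block of h(ν). The L-part is then at most H or D respectively. In the other case of type 2 we use the bound N.

***Types 3 and 4, lower bounds.*** Now L is left of word j and earns only arcs. Once the trunk reaches L, we can make it a dependent of the last word of L and continue with any sweep.

In type 3, the three terms of M arise as follows.

- N+ρ: complete R, then sweep to x.
- H+α: complete R with head y, let y absorb the words of L right of x, and attach y to x.
- D+α+ρ: stop at two blocks, let the trunk sweep to x, and attach y to x.

Each leaves x heading the rightmost block. Continuing optimally adds f, and keeping x as the head adds a.

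In type 4, the terms N+s, E+s and D+s come from sweeping L after the schedule on R. For H′, we then merge the two blocks under y. For H+α, complete R with head y and let y absorb L. For H+α+d, let y absorb words only as far as x, and sweep the rest.

For the two terms containing D+α, stop at two blocks and let the trunk sweep to x. Continue either optimally, for a total of ρ+f = s, or keeping x as the head, for a total of ρ+a. At the last time x heads the trunk, attach x to y. The next merge, if any, now deposes y instead of x, at no loss. In both constructions for Z, the word y at some time heads the rightmost block, so they also count for E′.

***Types 3 and 4, two auxiliary bounds.*** Suppose y is live.

(i) *If the central arc is earned, the R-part is at most H.*

(ii) *If an arc inside L is earned before y is deposed, the R-part is at most D.*

Consider the time just after the arc in question is earned. Let X be the part of the trunk in R. The set J = R∖X lies in the queue. Build X by projecting the merges so far on X, favoring y if y ∈ X.

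In (i), X is then headed by y. Everything else in the R-part is an arc within J∪{y} or a bracket within J. Project the gold merges of R on J∪{y}, favoring y and letting X stand for y. They earn all these rewards and end with head y. This proves (i).

In (ii), the trunk has its head in L, so y ∈ J and everything else in the R-part lies within J. Projecting the gold merges on J, favoring y, earns all of it and gives a second block headed by y. This proves (ii).

***Type 3, upper bounds.*** The earned arcs inside (p,x) contribute at most f, and at most a if x is the final head. Those inside (x−1,q) contribute at most ρ. It remains to show that the latter arcs, the central arc and the R-part total at most M.

Without the central arc, the total is at most N+ρ. With the central arc and no arc inside (x−1,q), it is at most H+α by (i). If both are earned, the arc inside (x−1,q) comes first, and the total is at most D+α+ρ by (ii).

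***Type 4, upper bounds.*** Suppose the central arc is earned. If an arc inside L precedes it, (ii) bounds the earnings other than β by D+α+s. Otherwise all earned arcs of L lie strictly left of x, and (i) gives H+α+d. So these earnings are at most Z.

If the central arc is not earned, project on L and, favoring y, on R. This gives N+s. For a schedule counted by E′ it gives E+s, because y is deposed no earlier in the projection. The bounds on N′ and E′ follow. The same projections give D′ ≤ D+s, since there x and y end in different blocks.

For H′, the word y is never deposed. If no arc inside L is earned, projection gives β+H+α. Otherwise the R-part is at most D by (ii). Without the central arc, this gives β+D+s. With it, the trunk is headed by x or y from the absorption of x onward. The L-part is then at most ρ+a, which gives β+D+α+ρ+a. ∎

**Theorem 1 (optimality).** *For every configuration c, val(c) = V(c). Hence dyna(c) = oracle(c).*

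*Proof.* The initial configuration can reach the gold parse. For odd steps, combine Lemmas 2 and 4. A label action leaves the stack unchanged, and the best label earns β(i,j). So the best future score after any label action is best(c) − β(i,j), which covers the other even steps. ∎

### 3.4 Implementation and Complexity

Direct evaluation walks a path of length up to n, and a single action can change many of its maps. We avoid this walk by working from the root downward and storing a few partial products with each stack item.

We use a word RAM in which rewards are added, subtracted and compared in unit time. We need three published results.

- In a fixed tree, lowest common ancestor (lca) queries take O(1) time after linear preprocessing (Harel and Tarjan, 1984).
- In a fixed edge-weighted tree, path-minimum queries take O(1) time after linear preprocessing plus sorting the weights (Demaine et al., 2014).
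- In a tree growing by leaf insertions, insertions, lca queries and queries for the ancestor at a given depth take worst-case O(1) time (Cole and Hariharan, 2005; Alstrup and Holm, 2000).

#### Coefficients of one map

For a node ν and u ≤ l(ν) ≤ j, let A_ν(u) be the total reward of the gold arcs from h(ν) to live words in (u, l(ν)), whether or not h(ν) is live. Put

$$
A(\nu)=A_\nu(0),\qquad U(\nu)=\max_{0\le u\le l(\nu)}\bigl(A_\nu(u)+P(u)\bigr),\qquad \Delta(\nu)=U(\nu)-P(l(\nu)).
$$

Since P is nondecreasing, these quantities satisfy simple top-down rules. The root and every non-head child have A = Δ = 0. A left head child has the same A and U as its parent. For a right head child, in the notation of type 4, splitting the range of u at p and x gives

$$
A(R)=A(\nu)+\alpha,\qquad U(R)=\max\bigl(P(q),\ \alpha+P(x-1),\ \alpha+U(\nu)\bigr).\tag{1}
$$

In a sweep starting at a live word x, that word absorbs (u,x−1) for some u. Unless the sweep is then over, word u deposes x and the rest is a sweep starting at u. Therefore

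$$
P(x)=\max\bigl(U(x),\ A(x)+w+P(u_0)\bigr).\tag{2}
$$

The second term is present only if x has a live gold parent u₀ < x, and w is the reward of that arc. It uses the fact that all dependents of x lie right of u₀. For dead x, P(x) = P(x−1).

For live x = h(L), the same description and Lemma 3 give

$$
f=\max_{p\le u<x}\bigl(A_x(u)+P(u)\bigr)-P(p).
$$

We avoid this range maximum by letting u start at 0. Since A_x(u) = a + A_L(u) for u ≤ p, the result is

$$
f^*:=U(x)-P(p)=\max\bigl(f,\ a+\Delta(L)\bigr).\tag{3}
$$

For dead x, put f\* = f = d.

**Lemma 5.** *Replacing f by f\* in all type 3 maps does not change the vector at the root.*

*Proof.* Mark the modified values with stars. We show upward from leaf j that at each node ν,

$$
H^*=H,\qquad D^*=D,\qquad X\le X^*\le\max(X,\,H+\Delta(\nu))\quad\text{for }X\in\{N,E\}.
$$

Where Δ = 0, this says that the vector is unchanged, because H ≤ E ≤ N. The lower bounds follow from monotonicity.

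In types 2 and 3 the child has Δ = 0, so its vector is unchanged. Type 2 is then immediate. In type 3, (3) adds only terms bounded by β+M+a+Δ(L) = H′+Δ(ν).

In types 1 and 4, H′ and D′ depend only on H and D. In type 1, the new terms are at most W+β+α+H+Δ(L) = H′+Δ(ν).

In type 4, the new term is at most H+Δ(R)+s in E′, and at most β more in N′. By (1) and Lemma 3,

$$
\Delta(R)+s=\max\bigl(s,\ \alpha+d,\ \alpha+\Delta(\nu)\bigr).
$$

The three alternatives are covered by H+s ≤ E+s ≤ N+s, by H+α+d ≤ Z, and by β+H+α ≤ H′.

Finally, Δ = 0 at the root. ∎

From now on we use f\*. For live x we have a = A(x) − A(L). So, by Lemma 3, all coefficients of a map follow in constant time from A(ν), A(x), U(x), a few values of P, and the status of x and p.

Each map is a 4×4 matrix over the (max,+) semiring. It preserves ordered vectors, as one checks using a ≤ f ≤ f\* and s = f+ρ. We identify matrices that agree on ordered vectors.

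**Definition 6 (context).** Let κ be any node with l(κ) ≤ j. Let O(κ) be the (max,+) row vector that applies the maps from κ up to the root and then takes max(N, H+γ). The formulas are used whether or not κ contains word j. The *context* of κ is K(κ) = (O(κ), A(κ), U(κ)).

Thus best(c) is O(j) applied to v_j. Moreover, **K(κ) depends only on the status of words and boundaries up to l(κ)**.

#### Skipping long paths

The nodes with left end p form a path ending at leaf p+1, which we call the *chain of p*. When p is open, the maps on this chain do not depend on the configuration. We precompute their products from the top of each chain to each of its nodes, in O(n) total time.

Call the edge from ν to a child *idle* if l(ν) is closed and, in the case of a right child, all words of the left child are dead.

**Lemma 6.** *After O(n) preprocessing plus sorting the arc rewards, the product of the maps on any path of idle edges can be found in O(1) time.*

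*Proof.* Omit the additive constants W, whose total is a difference of precomputed sums from the root. Write X for any of E, H, D. The idle maps are:

| Type | N′ | X′ |
|---|---|---|
| 1 | max(N, E+α) | X+α |
| 2 | max(N, E+α) | max(N, X+α) |
| 3 | N | −∞ |
| 4 | N | X |

First suppose the path has no type 3 edge. Let S be the sum of α over its edges of types 1 and 2. If it has no type 2 edge, the product is a type 1 map with α = S.

Otherwise let S₀ be the part of S from the bottom of the path through its lowest type 2 edge. Let m be the least α on its type 2 edges. Then the product is

$$
X'=S+\max(X,\ N-S_0,\ E-m),\qquad N'=E'.\tag{4}
$$

Substitution verifies (4) just after the lowest type 2 edge. A further type 1 edge adds α to all four values. A further type 2 edge adds α to S and adds the terms E−α and N−S₀−α to the maximum. The first updates m, and the second is dominated. So (4) holds by induction.

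We obtain S and S₀ from sums from the root and from precomputed pointers to the nearest edge of each type above a node. We obtain m by a path-minimum query, giving other edges weight +∞.

Now suppose the lowest type 3 edge has upper end μ, and the path ends at ν. The portion below that edge has just been treated. Let e₀ = (0,−∞,−∞,−∞) and e₁ = (0,0,0,0). At μ the vector is N+e₀, where N is the first coordinate entering the edge.

Each idle map sends e₀ and e₁ to translates of e₀ or e₁. Hence the portion from μ to ν, with its constants W included, sends e₀ to C+e for a scalar C. Here e = e₁ exactly when the highest edge of type 2 or 3 on the path has type 2, that is, when h(ν) > r(μ). Otherwise e = e₀.

To find C, precompute for each node κ the row vector Φ_κ that applies the idle form of every map up to the root, with its constant W, and returns the first coordinate. This takes O(n) time from the top down. Then C = Φ_μ(e₀) − Φ_ν(e), and both terms are finite. ∎

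Along an idle path or a chain from ν down to κ, there is no live word between boundaries l(ν) and l(κ). So A and U are unchanged if h(κ) = h(ν), and otherwise become 0 and P(l(κ)). A whole context can therefore be carried down an idle path, or from the top of an open chain, in O(1) time.

#### Records

The *record* of an item (i,h,j) holds the item and the numbers P(i), P(h), A(h), U(h). If j < n, it also holds the contexts of three *anchors*, which may coincide. These are the right children of

$$
\mathrm{lca}(i+1,\,j+1),\qquad \mathrm{lca}(h,\,j+1),\qquad \mathrm{lca}(j,\,j+1).
$$

A record depends only on words and boundaries up to j, so it stays valid while its item is on the stack. For a word u of the item, it gives the status of word u and boundary u. It also gives P(u), which is P(i) for u < h and P(h) otherwise.

**Lemma 7.** *With worst-case O(1) work per action, the record of the lower stack item containing a given word can be found in O(1) time, in any configuration created so far.*

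*Proof.* When word p+1 is shifted, create a *cell* for boundary p that holds the record of the previous top item. Insert it as a leaf in two trees rooted at cell 0. In the *stack tree*, its parent is the cell of the preceding stack boundary. In the *history tree*, its parent is the cell created by the preceding shift of the same action sequence, so its depth is p.

A configuration with top item (i,h,j) keeps pointers to its cells i and j−1. A comb moves the first pointer to its parent in the stack tree. No record in a cell is ever changed.

Given a word u ≤ i, find cell u−1 by an ancestor query in the history tree. Take its lca with cell i in the stack tree. The ancestors of a cell in that tree are the cells on the stack when it was created. Every current stack cell at a position at most u−1 was on the stack when cell u−1 was created, since popped cells never return. So the lca is the last current stack boundary at most u−1. Its child toward cell i, found by another ancestor query, holds the required record. ∎

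**Lemma 8.** *Given the records of the lower items, the record of the top item (i,h,j) and the value best(c) can be computed in O(1) time.*

*Proof.* We use two procedures.

*Procedure 1: find K(μ) for a node μ containing word i+1.* Let p = l(μ). If p = 0, descend the chain from the root. Otherwise find the item (i′,h′,j′) containing word p, so that i′ < p ≤ j′ ≤ i. The node μ contains word j′+1 but not word i′+1. It therefore lies on the path from that item's first anchor to leaf j′+1.

If p = j′, descend the chain of j′, whose top is the third anchor. If p < j′, start at the second anchor if it is at or above μ, and at the first anchor otherwise. All nodes from there to μ have left ends strictly between i′ and j′. All left siblings passed lie within the item. None contains h′, since the only edge with such a sibling enters the second anchor. The path is thus idle, and Lemma 6 applies.

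*Procedure 2: find K(κ) when i < l(κ) ≤ j.* Obtain the context of μ = lca(i+1, κ) by Procedure 1. The path to κ enters the right child of μ, and all nodes from there on have left ends in i+1,…,j. Its edges are idle, with three possible exceptions:

- the first edge;
- the edge whose left sibling contains h, which lies just below lca(h,κ);
- the final portion along the chain of j, if l(κ) = j.

So the path consists of at most two single edges, two idle paths and one chain. The coefficients of the single edges come from the context being carried, from Lemma 7, and from the top item.

Now read P(i) from the preceding record, or use P(0) = 0. Compute the context of leaf h, by Procedure 1 if h = i+1 and by Procedure 2 otherwise. This involves only words before h. Those in the top item are dead and have P-value P(i), so there is no circularity. We obtain A(h) and U(h), and then P(h) by (2).

Next compute the three anchors by Procedure 2. Finally compute K(j) by the appropriate procedure and apply O(j) to v_j. By Lemma 5, the result is best(c). ∎

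Together with Theorem 1, the next statement is our main result.

**Theorem 2 (constant time).** *After O(n) preprocessing plus the time to sort the arc rewards, any legal action τ can be applied to any previously created configuration c in worst-case O(1) time and additional space, and V(τ(c)) is obtained within the same bounds. In particular, the exact cost of any action, and whether it belongs to oracle(c), take worst-case O(1) time. Preprocessing takes O(n) time if the arc rewards are equal or are integers bounded by a fixed polynomial in n, and O(n log n) time in general.*

*Proof.* A structural action creates one new top item and leaves the records below it valid, so Lemmas 7 and 8 apply. A label action leaves best(c) unchanged. We update score(t) directly, and find the gold brackets on (i,j) by checking whether lca(i+1,j) has that span. This gives val, which equals V by Theorem 1. Polynomially bounded integers can be radix sorted in linear time. ∎

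**Corollary 1 (F₁ and attachment score).** *Each of the following objectives has an optimal oracle with O(n) preprocessing and worst-case O(1) time per action:*

1. *bracket F₁;*
2. *F₁, with ties broken by attachment score;*
3. *attachment score, with ties broken by F₁.*

*Proof.* Let the gold tree have G brackets. Suppose a non-final configuration has k brackets, of which k₀ are correct. A completion adding r correct and e wrong brackets has

$$
F_1=\frac{2(k_0+r)}{k+r+e+G}.
$$

This is strictly increasing in r, and strictly decreasing in e when it is positive. For a fixed sequence of structural actions, gold labeling maximizes r, has r ≥ 1, and has e = 0. So in any family of completions closed under relabeling, F₁ and r−e have the same maximizers.

For objective 1, give brackets reward and penalty 1, and give arcs and the root reward 0. For objective 2, use n+1 and 1 respectively. For objective 3, use 1 and G+1. ∎

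Objective 1 is the main theorem of Cross and Huang (2016), now with a worst-case time bound.

**Corollary 2 (arc-standard).** *For projective gold dependency trees, the exact attachment loss of every arc-standard action can be computed in worst-case O(1) time per step, after O(n) preprocessing.*

*Proof.* Form one gold constituent from each word and its descendants, and set all bracket rewards and penalties to zero. If the parser uses an artificial first word that may never become a dependent, the legal completions are those with that word as final head. Both constructions in Lemma 2 preserve a live final head, so it suffices to use H at the root in place of max(N, H+γ). ∎

## 4 Related Work

Dynamic oracles were introduced by Goldberg and Nivre (2012). Goldberg and Nivre (2013) showed that arc-standard lacks the joint reachability that makes simple oracles possible, and Goldberg et al. (2014) handled it by cubic-time tabulation.

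The closest earlier result is the linear-time oracle of Nederhof (2019), who first used projectivity of the gold tree to go below cubic time. His bound is for evaluating a configuration from scratch. Ours reuses work from the preceding configuration, which is available whenever configurations come from running the parser. His cubic algorithm also covers non-projective gold trees, which we do not treat.

Our framework comes from Cross and Huang (2016). Their oracle was adapted to top-down span parsing by Stern et al. (2017) and to a stack-free discontinuous system by Coavoux and Cohen (2019). Coavoux and Crabbé (2016) and Fernández-González and Gómez-Rodríguez (2018) give oracles for other constituency systems. None of these optimizes a joint bracket and attachment score. Coavoux et al. (2019) train their structure-label system with heads using static oracles.

The row vectors O(κ) are (max,+) analogues of the outside values of inside-outside parsing. Composing linear maps along tree paths is a standard route to logarithmic update time (Cohen and Tamassia, 1995). The constant bound here comes from the closed form for idle paths and from the fact that three anchors per stack item suffice.

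## 5 Conclusion and Future Work

The span-based system keeps an optimal constant-time dynamic oracle when it also predicts heads. The oracle handles arbitrary nonnegative rewards on brackets and arcs, gives exact action costs, and has a worst-case guarantee. Arc-standard parsing with projective gold trees is a special case.

Our results are theoretical. The constant factors and the effect of joint oracle training on accuracy remain to be measured. The proof also relies on gold arcs not crossing, and we leave open whether comparable bounds hold for mildly non-projective or discontinuous gold trees.

## References

- S. Alstrup and J. Holm. 2000. Improved algorithms for finding level ancestors in dynamic trees. *ICALP*.
- M. Coavoux and S. B. Cohen. 2019. Discontinuous constituency parsing with a stack-free transition system and a dynamic oracle. *NAACL*.
- M. Coavoux and B. Crabbé. 2016. Neural greedy constituent parsing with dynamic oracles. *ACL*.
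- M. Coavoux, B. Crabbé, and S. B. Cohen. 2019. Unlexicalized transition-based discontinuous constituency parsing. *TACL* 7.
- R. F. Cohen and R. Tamassia. 1995. Dynamic expression trees. *Algorithmica* 13.
- R. Cole and R. Hariharan. 2005. Dynamic LCA queries on trees. *SIAM Journal on Computing* 34(4):894–923.
- J. Cross and L. Huang. 2016. Span-based constituency parsing with a structure-label system and provably optimal dynamic oracles. *EMNLP*, 1–11.
- E. D. Demaine, G. M. Landau, and O. Weimann. 2014. On Cartesian trees and range minimum queries. *Algorithmica* 68(3):610–625.
- D. Fernández-González and C. Gómez-Rodríguez. 2018. Dynamic oracles for top-down and in-order shift-reduce constituent parsing. *EMNLP*.
- Y. Goldberg and J. Nivre. 2012. A dynamic oracle for arc-eager dependency parsing. *COLING*.
- Y. Goldberg and J. Nivre. 2013. Training deterministic parsers with non-deterministic oracles. *TACL* 1.
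- Y. Goldberg, F. Sartorio, and G. Satta. 2014. A tabular method for dynamic oracles in transition-based parsing. *TACL* 2.
- D. Harel and R. E. Tarjan. 1984. Fast algorithms for finding nearest common ancestors. *SIAM Journal on Computing* 13(2).
- M.-J. Nederhof. 2019. Calculating the optimal step in shift-reduce dependency parsing: From cubic to linear time. *TACL* 7:283–296.
- M. Stern, J. Andreas, and D. Klein. 2017. A minimal span-based neural constituency parser. *ACL*.
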